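# A SHORT PROOF OF THE UNIFORM CONSISTENCY OF SMINK ESTIMATORS OF DENSITY AND REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We give a short, elementary proof of Bierens' theorems on the uniform consistency of sample moments integrating normal kernel (SMINK) estimators of a $k$-variate density and of a regression function, with prescribed or estimated window widths. The data are i.i.d. with finite second moments, and the window widths are at least $\zeta_n$, where $\zeta_n\to0$ and $\sqrt n\,\zeta_n^k\to\infty$. For regression, the product of the regression function and the density is continuous, and convergence is uniform where the density is bounded away from zero. The density is assumed uniformly continuous. The original proofs use this property without assuming it, and we show that the theorems are false without it.

## 1. INTRODUCTION

Bierens (1983) constructed a normal kernel density estimator that reproduces the sample mean and variance, derived a regression estimator from it, and gave least squares rules for the window widths. His main result is the uniform consistency of these estimators. It has three parts: the density estimator with window widths tending to zero (his Theorems 2 and 3), the density estimator with estimated window width (Theorem 5), and the regression estimator with two estimated window widths (Theorem 6). We shall prove all three.

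Random window widths have since been studied by Devroye and Penrod (1984), Nolan and Marron (1989) and Einmahl and Mason (2005), among others. Bierens' rule for the density is essentially least squares cross-validation (Rudemo, 1982), which Stone (1984) proved asymptotically optimal in integrated square error for ordinary kernel estimators. The later results closest to ours are those of Einmahl and Mason. They give rates, by means of entropy bounds and Talagrand's inequality. Their consistency statements, however, need window widths that tend to zero, which Bierens' rules do not impose, and in regression they need more than two moments. We know of no later proof of Bierens' theorems themselves.

The original proof identifies the limit of each estimator for every window width $\gamma\in[0,1]$. It shows that the convergence is uniform in $(x,\gamma)$, with separate estimates near $\gamma=1$, and that the limit is jointly uniformly continuous. It repeats this work for a gradient term, and then applies the uniform law of large numbers of Jennrich (1969) to both selection criteria.

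None of these steps is necessary. Along a subsequence, the selected window width either tends to zero or stays away from zero. In the first case a single variance bound and the usual bias argument give consistency. In the second case the estimators are bounded and Lipschitz, so a further subsequence converges to *some* function. We never compute this function: it does at least as well on the limiting criterion as the true function, and so must equal it. The gradient term is handled by one inequality for the normal density.

The tools are classical. The variance bound is the Fourier argument of Parzen (1962), which Bierens also uses, with the same domination at the smallest window width, in Step 1 of his Lemma A. Compactness arguments for extremum estimators go back to Wald (1949), and the combination of equicontinuity with weak convergence to Ranga Rao (1962). Our contribution is the arrangement just described.

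Section 2 states the results for densities and Section 3 the result for regression. Section 4 compares our conditions with the printed ones by means of counterexamples. The proofs are in the Appendix and use none of Bierens' lemmas or theorems.

## 2. ESTIMATORS OF A DENSITY FUNCTION

**2.1. Conditions.** We write $\|f\|=\sup_x|f(x)|$, and $C_0$ for the continuous functions on $\mathbb R^k$ that vanish at infinity. A density belongs to $C_0$ if and only if it is uniformly continuous.

*Condition a:* The vectors $x_1,x_2,\ldots$ in $\mathbb R^k$ are i.i.d., with density $h\in C_0$, finite second moments and positive definite variance matrix $V$.

*Condition b:* The numbers $\zeta_n\in(0,1]$ satisfy $\zeta_n\to0$ and $\sqrt n\,\zeta_n^k\to\infty$.

**2.2. The SMINK estimator and its modification.** Let $\bar x$ and $V_n$ be the sample mean and sample variance matrix, and let $\varphi_S$ be the $N(0,S)$ density. For $\gamma\in(0,1]$ put
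$$\rho=\sqrt{1-\gamma^2},\qquad v_j=x-\rho x_j-(1-\rho)\bar x .$$
The SMINK density estimator is
$$h_n(x|\gamma)=\frac1n\sum_{j=1}^n\varphi_{\gamma^2V_n}(v_j).\tag{2.1}$$
The modified estimator $h_n^*(x|\gamma)$ omits the $j$-th term whenever $x$ and $x_j$ agree in some coordinate. The two estimators coincide for almost every $x$.

**Theorem 1** (Bierens' Theorems 2 and 3): *Assume conditions (a) and (b). If the possibly random $\gamma_n\in[\zeta_n,1]$ satisfy $\operatorname{plim}\gamma_n=0$, then*
$$\operatorname{plim}\|h_n(\cdot|\gamma_n)-h\|=\operatorname{plim}\|h_n^*(\cdot|\gamma_n)-h\|=0.\tag{2.2}$$

*Proof:* Appendix.

**2.3. The estimated window width.** Up to a constant, the integrated square error is estimated by
$$q_n(\gamma)=\int h_n^*(x|\gamma)^2dx-\frac2n\sum_{j=1}^nh_n^*(x_j|\gamma).\tag{2.3}$$
This criterion and the one in Section 3 are continuous in $\gamma$. If there are several minimizers, any measurable choice is allowed.

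**Theorem 2** (Bierens' Theorem 5): *Assume conditions (a) and (b). If $\gamma_n$ minimizes $q_n$ on $[\zeta_n,1]$, then (2.2) holds.*

*Proof:* Appendix.

## 3. REGRESSION

**3.1. The SMINK regression estimator.** We now add a real response, under the same assumptions as in the original.

*Condition c:* The pairs $(y_j,x_j)$ are i.i.d. with an absolutely continuous distribution, $Ey_1^2<\infty$, and $gh$ is continuous, where $g(x)=E(y_1|x_1=x)$.

The function $gh$ is integrable, but it need not be bounded or uniformly continuous. Let $\bar y$ be the sample mean of the $y_j$, and $\beta_n$ the vector of OLS slopes of $y_j$ on $x_j$ and a constant. The first moment in $y$ of the joint SMINK density is
$$d_n(x|\gamma)=\frac1n\sum_{j=1}^n\{\rho y_j+(1-\rho)\bar y+\beta_n'v_j\}\,\varphi_{\gamma^2V_n}(v_j),\tag{3.1}$$
because the expression in braces is the conditional mean of its $j$-th normal component. The regression estimator is
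$$g_n(x|\gamma_1,\gamma_2)=d_n(x|\gamma_1)/h_n(x|\gamma_2).$$
Omitting the same terms as in Section 2.2 gives $d_n^*$ and the modified estimator $g_n^*=d_n^*/h_n^*$.

**3.2. The two estimated window widths.** Let $\gamma_n^{(2)}$ minimize $q_n$ on $[\zeta_n,1]$, and let $\gamma_n^{(1)}$ minimize, on the same interval,
$$Q_n(\gamma)=\frac1n\sum_{j=1}^n\{y_j-g_n(x_j|\gamma,\gamma_n^{(2)})\}^2\,h_n(x_j|\gamma_n^{(2)})^2.\tag{3.2}$$

**Theorem 3** (Bierens' Theorem 6): *Assume conditions (a), (b) and (c). For every $\delta\in(0,\|h\|]$,*
$$\operatorname{plim}\sup_{h(x)\ge\delta}|g_n(x|\gamma_n^{(1)},\gamma_n^{(2)})-g(x)|=0.$$
*This remains true if the modified estimators are used here and in (3.2).*

*Proof:* Appendix.

## 4. TWO COUNTEREXAMPLES

Our conditions differ from the text of Bierens (1983) in two places. In both we state what the original proof uses.

**4.1. Continuity of the density is not enough.** The original theorems assume only that $h$ is continuous. Step 3 of the proof of his Lemma A asserts that a continuous integrable function is uniformly continuous, which is not true in general.

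Now $h_n\in C_0$, and $\|h_n^*-h\|\ge\|h_n-h\|$ for continuous $h$. Since $C_0$ is closed under uniform limits, (2.2) forces $h\in C_0$ (compare Schuster, 1969). Theorems 1 and 2 therefore cover every density allowed by Bierens for which their conclusion is true.

The assumption cannot be dropped from Theorem 3 either. Take $k=1$ and
$$h(x)=\sum_{m\ge1}\max(0,\,1-2^m|x-m|),\qquad y_j=\cos(\pi x_j)+u_j,$$
with independent standard normal errors $u_j$. This $h$ is a continuous density with finite moments, and condition (c) holds. Almost surely $\beta_n\ne0$. By (3.1), both $g_n$ and $g_n^*$ then have the sign of $\beta_n$ for all large $x$. But $h(m)=1$ and $g(m)=(-1)^m$ for every positive integer $m$. The supremum in Theorem 3 is thus at least $1$, whatever the window widths.

**4.2. The exponent in condition (b).** The copy of the paper available to us shows the exponent $2$ in his (2.19). We read it as $k$, since the integral estimated in his (A20) has a bound of order $1/(\sqrt n\,\zeta_n^k)$.

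The exponent $2$ cannot serve in all dimensions. For $k\ge5$ take $\gamma_n=\zeta_n=n^{-2/9}$. Then $\sqrt n\,\zeta_n^2\to\infty$, but a single term of (2.1) has height of order $1/(n\zeta_n^k)\to\infty$. For $k\le2$ the condition with exponent $2$ implies ours. For densities, the remark that ends the Appendix also covers it when $k=3$.

## Appendix

Let $P$ be the distribution of $(y_1,x_1)$ and $P_n$ the empirical distribution. We write $P_nF$ for the sample average of a function $F(y,x)$, and put
$$\|F\|_n=(P_nF^2)^{1/2},\qquad H=\|h\|,\qquad u=y-g(x).$$
Fix $c>0$ below the smallest eigenvalue of $V$. Inequalities between matrices are in the positive semidefinite sense. For Theorems 1 and 2, everything that concerns $y$, $g$ or $d_n$ is to be ignored.

**Lemma A:** *Let $(w_j,a)$ be either $(1,h)$ or $(y_j,gh)$, and put*
$$R_n(w)=\sup_{S\ge c\zeta_n^2I}\ \sup_x\Big|\frac1n\sum_{j=1}^nw_j\varphi_S(x-x_j)-\int\varphi_S(x-z)a(z)\,dz\Big|.$$
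*Then $ER_n(w)\to0$.*

*Proof:* Let $\Delta_n(t)=n^{-1}\sum_jw_je^{it'x_j}-Ew_1e^{it'x_1}$. By independence, $E|\Delta_n(t)|^2\le Ew_1^2/n$. Since $\varphi_S(v)=(2\pi)^{-k}\int e^{-it'v-t'St/2}dt$,
$$R_n(w)\le(2\pi)^{-k}\int|\Delta_n(t)|\,e^{-c\zeta_n^2|t|^2/2}dt.$$
The right side has expectation $O(1/(\sqrt n\,\zeta_n^k))$. Q.E.D.

**Reduction to one realization.** To prove convergence in probability, it suffices to find in every subsequence a further one along which the convergence is almost sure. Given a subsequence, choose a further one along which, almost surely,

(i) $R_n=R_n(1)+R_n(y)\to0$, and in the case of Theorem 1 also $\gamma_n\to0$.

The following also hold almost surely:

(ii) The first and second sample moments converge to their expectations. So do $P_n(u^2h^2)$ and $P_n(g^2h^21_{|x|\ge r})$ for $r=0,1,2,\ldots$.

(iii) $P_n\to P$ weakly.

(iv) No two of the $x_j$ agree in any coordinate.

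Here (ii) is the strong law of large numbers, (iii) is the strong law applied to the orthants with rational corners, and (iv) follows from absolute continuity.

Fix a realization satisfying (i)–(iv), and let $n$ be large and in the chosen subsequence. *From here on the proofs are deterministic.* The quantities $\bar x$, $\bar y$, $\beta_n$ and $\|y\|_n$ are bounded, and $cI\le V_n\le CI$, where $C$ denotes constants independent of $n$, $x$ and $\gamma$. Since $se^{-s^2/4}\le1$,
$$\varphi_{\gamma^2V_n}(v)\le C\gamma^{-k},\qquad |v|\,\varphi_{\gamma^2V_n}(v)\le C\gamma\,\varphi_{2\gamma^2V_n}(v)\le C\gamma^{-k}.\tag{A1}$$
By (iv), the modification omits at most $k$ terms at any $x$. Also $|y_j|\le\sqrt n\,\|y\|_n$. Hence, uniformly in $\gamma\in[\zeta_n,1]$,
$$\|h_n^*-h_n\|\le \frac{C}{n\zeta_n^k}\to0,\qquad\|d_n^*-d_n\|\le \frac{C}{\sqrt n\,\zeta_n^k}\to0.\tag{A2}$$

We write $f_n\rightsquigarrow f$ if $f_n\to f$ uniformly on compact sets and $\|f_n-f\|_n\to0$.

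**Lemma B:** *If $\gamma_n\in[\zeta_n,1]$ and $\gamma_n\to0$, then $\|h_n(\cdot|\gamma_n)-h\|\to0$ and $d_n(\cdot|\gamma_n)\rightsquigarrow gh$.*

*Proof:* Write $\gamma=\gamma_n$, so that $\rho\to1$, and put
$$K(x,z)=\varphi_{\gamma^2V_n}(x-\rho z-(1-\rho)\bar x),\qquad T_nf(x)=\int K(x,z)f(z)\,dz.$$

*Step 1: The density.* We have $K(x,z)=\rho^{-k}\varphi_S(\tilde x-z)$, with $\tilde x=\bar x+(x-\bar x)/\rho$ and $S=\gamma^2V_n/\rho^2\ge c\zeta_n^2I$. The definition of $R_n$ therefore gives, for both choices of $(w_j,a)$,
$$\Big\|\frac1n\sum_jw_jK(\cdot,x_j)-T_na\Big\|\le\rho^{-k}R_n\to0.\tag{A3}$$
By a change of variable,
$$T_nf(x)=\rho^{-k}\int f\Big(\frac{x-(1-\rho)\bar x-\gamma V_n^{1/2}s}{\rho}\Big)\varphi_I(s)\,ds.$$
Let $f\in C_0$ and fix $s$. The value of $f$ in the integrand tends to $f(x)$ uniformly in $x$: on a large ball this follows from uniform continuity, and outside it both values are small. By bounded convergence,
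$$\|T_nf-f\|\to0\qquad\text{for }f\in C_0.\tag{A4}$$
The first assertion is (A3) with $w_j=1$, combined with (A4) for $f=h$.

*Step 2: The numerator.* Consider the three terms in (3.1). The first differs from $\rho T_n(gh)$ by $o(1)$ uniformly in $x$, by (A3). The second is $(1-\rho)\bar yh_n$, which tends to zero uniformly. By (A1), and the rescaling of Step 1 with $2S$ in place of $S$, the third is in absolute value at most
$$\frac{C\gamma}{n}\sum_j\varphi_{2\gamma^2V_n}(v_j)\le C\gamma\rho^{-k}(H+R_n)\to0.$$
Put $a=gh$. Since $\|a\|_n$ is bounded by (ii), it remains to show that $T_na\rightsquigarrow a$. If $a\in C_0$, this is contained in (A4).

*Step 3: General $gh$.* The function $a$ is continuous and integrable, and $\int a^2\le H\,Ey_1^2<\infty$. Fix a positive integer $r$ and a continuous $\chi:\mathbb R^k\to[0,1]$ with compact support that equals $1$ for $|x|\le r+1$. Then (A4) applies to $\chi a$. Put $b=(1-\chi)a$.

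We have $K(x,z)\to0$ uniformly for $|x|\le r$ and $|z|\ge r+1$. Hence $T_nb\to0$, and so $T_na\to a$, uniformly for $|x|\le r$.

Next, $\int K(x,z)\,dz=\rho^{-k}$. Moreover $n^{-1}\sum_jK(x_j,z)\le H+R_n$ for all $z$, by the definition of $R_n$ with $S=\gamma^2V_n$. The Cauchy–Schwarz inequality, used as in Schur's test, gives
$$\|T_nb\|_n^2\le\frac{\rho^{-k}}n\sum_j\int K(x_j,z)b(z)^2dz\le\rho^{-k}(H+R_n)\int_{|z|\ge r}a^2.$$
By (ii), also $\limsup\|b\|_n^2\le H\int_{|z|\ge r}a^2$. Thus
$$\limsup\|T_na-a\|_n^2\le4H\int_{|z|\ge r}a^2,$$
and we let $r\to\infty$. Q.E.D.

**Lemma C:** *If $\gamma_n\in(0,1]$ is bounded away from zero, there are bounded continuous functions $f$ and $d$ such that $h_n(\cdot|\gamma_n)\rightsquigarrow f$ and $d_n(\cdot|\gamma_n)\rightsquigarrow d$ along a subsequence. Moreover, the $h_n(\cdot|\gamma_n)$ have a common Lipschitz constant.*

*Proof:* The eigenvalues of $\gamma_n^2V_n$ stay in a compact subset of $(0,\infty)$. So $\varphi_{\gamma_n^2V_n}(v)$, $v\,\varphi_{\gamma_n^2V_n}(v)$ and their first derivatives are bounded uniformly in $v$ and $n$. Since $P_n|y|$ and $\beta_n$ are bounded, the same is true of (2.1) and (3.1) as functions of $x$. The Arzelà–Ascoli theorem gives a subsequence converging uniformly on compact sets. Convergence in $\|\cdot\|_n$ follows, because the functions are uniformly bounded and the $P_n$ are tight by (iii). Q.E.D.

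**Proof of Theorem 1:** Combine Step 1 of Lemma B with (A2). Q.E.D.

A sequence of numbers tends to zero if every subsequence has a further one that does. In the remaining two proofs we may therefore pass to subsequences freely, and assume that the selected window width converges.

**Proof of Theorem 2:** By (A2) it suffices to treat $h_n$. Also by (A2), uniformly in $\gamma\in[\zeta_n,1]$,
$$q_n(\gamma)=\int h_n(x|\gamma)^2dx-2P_nh_n(\cdot|\gamma)+o(1).$$
If $\gamma_n\to0$, Lemma B gives the result. Otherwise take $f$ from Lemma C. By (iii), $P_nh_n(\cdot|\gamma_n)\to\int fh$.

We compare $\gamma_n$ with $\zeta_n$. Since $h_n$ and $h$ are densities, $|\int h_n^2-\int h^2|\le2\|h_n-h\|$. Lemma B and (iii) therefore give $q_n(\zeta_n)\to-\int h^2$. By Fatou's lemma and the choice of $\gamma_n$,
$$\int f^2-2\int fh\le\liminf q_n(\gamma_n)\le\lim q_n(\zeta_n)=-\int h^2.$$
Hence $\int(f-h)^2=0$, and $f=h$.

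Scheffé's lemma now gives $\int|h_n(\cdot|\gamma_n)-h|\to0$. The functions $|h_n(\cdot|\gamma_n)-h|$ have a common modulus of continuity. So a value above $\varepsilon$ would force values above $\varepsilon/2$ on a ball whose radius does not depend on $n$, which is impossible for large $n$. Q.E.D.

**Proof of Theorem 3:** We have just shown that $\|h_n(\cdot|\gamma_n^{(2)})-h\|\to0$. On the compact set $\{h\ge\delta\}$ the function $gh$ is bounded. In view of (A2), it therefore suffices to prove that $d_n(\cdot|\gamma_n^{(1)})\to gh$ uniformly on this set. If $\gamma_n^{(1)}\to0$, this follows from Lemma B. Otherwise take $d$ from Lemma C.

By (3.2), $Q_n(\gamma)^{1/2}=\|y\,h_n(\cdot|\gamma_n^{(2)})-d_n(\cdot|\gamma)\|_n$. The triangle inequality and (A2) give, for the plain and the modified criterion alike,
$$Q_n(\gamma)^{1/2}=\|yh-d_n(\cdot|\gamma)\|_n+o(1)$$
uniformly in $\gamma\in[\zeta_n,1]$. By Lemmas C and B, respectively,
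$$Q_n(\gamma_n^{(1)})^{1/2}=\|yh-d\|_n+o(1),\qquad Q_n(\zeta_n)^{1/2}=\|uh\|_n+o(1).$$
For continuous $F\ge0$, (iii) implies $PF\le\liminf P_nF$. Since $Q_n(\gamma_n^{(1)})\le Q_n(\zeta_n)$, we obtain
$$P(yh-d)^2\le\liminf\|yh-d\|_n^2\le\lim\|uh\|_n^2=P(uh)^2.$$
On the other hand $E(u|x)=0$, so that
$$P(yh-d)^2=P(uh)^2+\int(gh-d)^2h.$$
The last integral must vanish, and by continuity $d=gh$ wherever $h>0$. The convergence in Lemma C is uniform on $\{h\ge\delta\}$, which completes the proof. Q.E.D.

**Remark** (not needed above). Theorems 1 and 2 remain true if $\sqrt n\,\zeta_n^k\to\infty$ is weakened to $n\zeta_n^k/\log n\to\infty$, the condition familiar for ordinary kernel estimators (see Einmahl and Mason, 2005). Their proofs use the rate only through $n\zeta_n^k\to\infty$ and $\operatorname{plim}R_n(1)=0$. The latter can be obtained by the following variant of Bernstein's exponential method.

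Put $\Sigma=c\zeta_n^2I/2$, $M=\varphi_\Sigma(0)$, $p=h*\varphi_\Sigma\le H$ and $D=n^{-1}\sum_j\varphi_\Sigma(\cdot-x_j)-p$. The difference in Lemma A equals $D*\varphi_{S-\Sigma}$, and $\varphi_{S-\Sigma}\le M$. For $\lambda=\theta n/M$ with $0<\theta\le1$, Jensen's inequality gives
$$\cosh(\lambda R_n(1))-1\le M\int\{\cosh(\lambda D(x))-1\}\,dx.$$
Now $\lambda D(x)$ is a sum of $n$ independent centred terms, each bounded by $1$ and with variance at most $\theta^2p(x)/M$. From $e^s\le1+s+s^2$ for $|s|\le1$, and then convexity,
$$E\cosh(\lambda D(x))-1\le e^{\theta\lambda p(x)}-1\le e^{\theta\lambda H}p(x)/H.$$
Hence $\Pr(R_n(1)>\varepsilon)\le(M/H)\,e^{\theta\lambda H}/(\cosh(\lambda\varepsilon)-1)$. For $\theta<\varepsilon/H$ this tends to zero, because $M=o(n)$ and $\lambda/\log n\to\infty$.
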